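# A Second-Moment Proof That Temporal Robustness Is Transition Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with an irregular clock can be scored per unit of *time* or per *decision*. The central theorem of *Temporally Robust Reinforcement Learning* (Anonymous, 2027) depends on reconciling these scores. It states that a policy optimal against adversarial holding times of fixed mean is also optimal in an explicit transition-robust MDP. The original proof assumes a unichain condition and cites the renewal-reward identity for semi-Markov processes. We give a self-contained proof from a one-line variance bound, with no renewal theory, stationary distribution or optional stopping. The proof removes the unichain condition, gives a finite-horizon error bound, and covers action chunking. We also shorten the proof of the same paper's NP-hardness theorem.

## 1 Introduction

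A reinforcement learning agent does not always control when it acts next. Anonymous (2027), henceforth TRRL, models this with *decision-time-robust semi-Markov decision processes* (DTR-SMDPs), in which an adversary chooses the law of the holding time at each state. Its main result (TRRL, Thm. 3) concerns the case where all these laws have the same mean $c$. It identifies the average-reward problem with a robust MDP whose kernels are mixtures of powers of the nominal kernel.

That MDP is the original process observed at decision times. The work therefore lies in converting reward per decision into reward per unit time. TRRL delegates the conversion to the renewal-reward identity (Puterman, 1994, Ch. 11). The earlier proofs of such identities that we know either split the trajectory into regeneration cycles, or solve a Poisson equation and stop a martingale. Appx. A reviews them and credits the ideas we borrow.

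A common mean makes both devices unnecessary. Whichever states are visited, the $n$-th decision occurs on average within $O(\sqrt n)$ steps of time $cn$. Rewards are bounded, so stopping at that decision instead of at time $cn$ changes the expected total by $O(\sqrt n)$. This difference vanishes in the average.

The paper proceeds as follows. **Equivalence.** Sec. 3.1 turns this observation into the equivalence theorem, without any recurrence assumption. **Extensions.** Sec. 3.2 recovers the chunked and discounted versions (TRRL, Thms. 5–9). **Hardness.** Independently, Sec. 3.3 obtains TRRL's inapproximability theorem without the rounding lemma that its proof imports.

## 2 Preliminaries

**Markov decision processes.** Fix finite state and action spaces $\mathcal S,\mathcal A$, a kernel $P$, a reward $R$ with $|R|\le\rho$, and any initial distribution. Let $P_a$ be the transition matrix of action $a$. Put

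$$G_T:=\sum_{t=0}^{T-1}R(s_t,a_t),\qquad J_{\rm avg}:=\liminf_{T\to\infty}\frac{\mathbb E\,G_T}{T},\qquad J_\gamma:=\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

TRRL defines $J_{\rm avg}$ as a limit, and our definition agrees with it whenever that limit exists.

**Robust MDPs.** For a set $\mathcal U$ of kernel–reward pairs, the robust return of a policy $\pi:\mathcal S\to\Delta_{\mathcal A}$ is

$$J^{\mathcal U}_{\rm avg}(\pi):=\inf_{(\tilde P,\tilde R)\in\mathcal U}J_{\rm avg}(\pi,\tilde P,\tilde R).$$

**Decision-time-robust SMDPs.** A *clock* is a map $\tau:\mathcal S\to\Delta_{[D]}$, where $[D]=\{1,\dots,D\}$. Decisions occur at times $t_0=0$ and $t_{k+1}=t_k+d_k$. In state $x_k:=s_{t_k}$ the agent draws $b_k\sim\pi(\cdot|x_k)$, and the holding time $d_k\sim\tau_{x_k}$ is drawn independently.

Under *action repetition*, with policy class $\Pi^{\rm AR}$, the action $b_k\in\mathcal A$ is executed $d_k$ times. Under *action chunking*, $b_k\in\mathcal A^D$ and its first $d_k$ entries are executed. We write $J(\pi,\tau)$ for the resulting return.

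For a real number $c\in[1,D]$, let

$$\mathcal U_{c,D}:=\{\tau:\ \mathbb E_{d\sim\tau_s}[d]=c\ \text{ for all }s\in\mathcal S\}.$$

A policy is optimal for the average-reward DTR-SMDP if it maximizes $\inf_{\tau\in\mathcal U_{c,D}}J_{\rm avg}(\pi,\tau)$.

## 3 Decision-Time Robustness Without Renewal Theory

We state the equivalence under action repetition in Sec. 3.1 and extend it in Sec. 3.2. Sec. 3.3 treats hardness. Complete proofs are in Appx. B.

### 3.1 Fixed-mean DTR-SMDPs are robust MDPs

Let $\bar R(s,a,d)$ be the expected total reward from repeating $a$ for $d$ steps, starting at $s$. Following TRRL, attach to each clock the *effective MDP*

$$\tilde P^\tau(\cdot|s,a):=\sum_{d=1}^D\tau_s(d)\,(P_a)^d(\cdot|s),\qquad \tilde R^\tau(s,a):=\frac1c\sum_{d=1}^D\tau_s(d)\,\bar R(s,a,d),\tag{1}$$

and set $\mathcal U:=\{(\tilde P^\tau,\tilde R^\tau):\tau\in\mathcal U_{c,D}\}$. The entries at $s$ depend only on $\tau_s$, so this is exactly the $s$-rectangular set of TRRL's Theorem 3. Let $\tilde V_n$ be the expected total reward of $\pi$ over $n$ steps of the effective MDP.

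**Theorem 1.** *For every $\pi\in\Pi^{\rm AR}$, $\tau\in\mathcal U_{c,D}$ and integer $T\ge1$, with $n=\lfloor T/c\rfloor$,*

$$\big|\mathbb E\,G_T-c\,\tilde V_n\big|\le\rho\,\big(c+D\sqrt n\big).\tag{2}$$

*Consequently $J_{\rm avg}(\pi,\tau)=J_{\rm avg}(\pi,\tilde P^\tau,\tilde R^\tau)$, and $\pi^*$ is optimal for the DTR-SMDP if and only if $\pi^*\in\arg\max_\pi J^{\mathcal U}_{\rm avg}(\pi)$.*

The proof, in Appx. B.1, compares both terms of (2) with $\mathbb E\,G_{t_n}$. Its only tools are conditional expectation and the inequality $(\mathbb E|X|)^2\le\mathbb E X^2$. We make three remarks.

(i) **No recurrence assumption.** TRRL's proof requires the chain of decision states to be unichain under every admissible clock. This can fail even for an irreducible base chain: a deterministic two-cycle observed every $c=2$ steps has two recurrent classes. Theorem 1 covers such cases, for every initial distribution.

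(ii) **Both average criteria.** Some texts define the SMDP return through the ratio $\mathbb E\,G_{t_n}/\mathbb E\,t_n$. The proof shows that this ratio equals $\tilde V_n/n$, so the conclusion holds under that definition too.

(iii) **Why a variance bound appears.** The identity $\mathbb E\,t_n=cn$ alone would not suffice. Start uniformly in one of two absorbing states, with rewards $1,0$ and holding times $1,3$ respectively. Then $\mathbb E\,t_n=2n$, but $\mathbb E\,G_T/T=1/2$ while $\mathbb E\,G_{t_n}/(2n)=1/4$. Imposing the mean at every state makes $t_n$ concentrate, which rules this out.

### 3.2 The equivalence extends to chunking and discounting

Let the agent choose a *command* $b$ from a finite set $\mathcal B$. A chunk is then drawn from a fixed law $\kappa(\cdot|s,b)$ on $\mathcal A^D$ and run for an independent time $d\sim\tau_s$. Write $\mathbb P_{s,b}$ and $\mathbb E_{s,b}$ for the law and expectation of this single epoch. Three cases matter:

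- **Repetition:** $\mathcal B=\mathcal A$, and the chunk is $(b,\dots,b)$.
- **Chunking:** $\mathcal B=\mathcal A^D$, and the chunk is $b$.
- **Projection:** $\mathcal B=\mathcal A$, and the chunk is drawn from an optimal chunk policy $\bar\pi^*(\cdot|s)$, conditioned to begin with $b$. If that event has probability zero, use any law on chunks beginning with $b$.

For the average criterion, the clocks range over $\mathcal U_{c,D}$, and (1) becomes

$$\tilde P^\tau(s'|s,b):=\mathbb P_{s,b}(s_d=s'),\qquad \tilde R^\tau(s,b):=\tfrac1c\,\mathbb E_{s,b}\,G_d.\tag{3}$$

For a discount $\gamma\in(0,1)$, TRRL instead admits the clocks with $\mathbb E_{d\sim\tau_s}[\gamma^d]=\gamma^c$ for all $s$. The effective MDP then has discount $\gamma^c$ and

$$\tilde P^\tau(s'|s,b):=\mathbb E_{s,b}\big[\gamma^{d-c}\mathbf 1\{s_d=s'\}\big],\qquad \tilde R^\tau(s,b):=\mathbb E_{s,b}\sum_{t<d}\gamma^tR(s_t,a_t).\tag{4}$$

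**Corollary 1.** *Under either criterion, and for any $(\mathcal B,\kappa)$, the DTR-SMDP and the robust MDP formed by its effective MDPs have the same optimal policies. In the projection case, the first-action marginal of $\bar\pi^*$ is one of them.*

This contains Theorems 5–9 of TRRL. It is proved in Appx. B.2.

### 3.3 Coupled clocks are NP-hard

A set of clocks is *polyhedral* if it is given by affine maps $\tau_s=k_s+K_s\xi$, where $\xi$ ranges over a polytope specified by linear inequalities. As in TRRL, an estimate $\hat J$ of $J^*$ has *relative error* $\beta$ if

$$|\hat J-J^*|\le\begin{cases}\beta\min\{|\hat J|,|J^*|\}&\text{when both are nonzero,}\\ \beta&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Fix $\beta\ge0$ and $\gamma\in(0,1)$. Given a base MDP, a policy $\pi$ and a polyhedral set of clocks, it is NP-hard to approximate $J^*=\min_\tau J_\gamma(\pi,\tau)$ with relative error $\beta$. This holds with two actions, $D=2$ and deterministic transitions. It also holds for the value $\max_{\pi\in\Pi^{\rm AR}}\min_\tau J_\gamma(\pi,\tau)$.*

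The first assertion is TRRL's Theorem 4, the formal version of its Theorem 1. The reduction in Appx. B.3 uses one state per literal of a 3-SAT formula, plus two further states. The agent is paid only if it changes action on two consecutive steps, so its return is a sum of products of two clock probabilities.

## 4 Conclusion

The equivalence between fixed-mean DTR-SMDPs and robust MDPs follows from two facts: the $n$-th decision time has variance $O(n)$, and total reward is Lipschitz in time. The long-run behavior of the state process plays no role.

The method is limited to a common mean, which is the hypothesis of TRRL's Theorem 3. When the mean varies with the state, elapsed time depends on the states visited, and the argument does not replace the general renewal-reward identity.

## A Related Works

**Temporal robustness.** The model, the effective MDPs, and the original equivalence and hardness statements are due to TRRL. Step 1 of Appx. B.1 is its observation that the decision states follow the effective MDP. That MDP can also be viewed as the constant-mean case of the data transformation of Schweitzer (1971). The projection and discounting steps in Appx. B.2 follow TRRL's reasoning and are included for completeness.

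**Average-reward SMDPs.** Ross (1970) showed that the time and ratio criteria agree for stationary policies under a recurrence condition; see also Puterman (1994, Ch. 11). Reaching the formula TRRL uses by this route requires finite mean return times, the renewal-reward theorem, and the identification of visit frequencies with the stationary distribution. Jaśkiewicz (2004), building on Ross and on Schäl (1992), applies optional sampling to a martingale constructed from a solution of the Poisson equation.

These works allow unequal means, and they analyze the random number of decisions made before a fixed time. With a common mean we can fix the number of decisions instead. The ingredients for doing so are classical. The variance computation is the one in Chebyshev's weak law, applied to martingale differences. Replacing a concentrated random index by a deterministic one is familiar from Anscombe (1952). Our contribution is to observe that these suffice for the whole equivalence.

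**Hardness of robust MDPs.** Encoding a discrete problem in products of adversarial probabilities goes back to Wiesemann et al. (2013). TRRL adapts their integer-programming reduction to clocks and cites their rounding lemma. We keep the product idea and use the folklore complementarity encoding of satisfiability, where rounding is a threshold at $1/3$. Recent hardness proofs for uncertain kernels include a reduction using bistochastic matrices (Grand-Clément, 2026, Prop. 2.10), a 3-SAT reduction for policy optimization (Kitamura et al., 2026), and $\forall\mathbb R$-completeness of policy evaluation (Suilen & Pérez, 2026). In Theorem 2 the kernel is known and only the clock is uncertain.

## B Proofs

### B.1 Proof of Theorem 1

*Proof.* Fix $\pi$ and $\tau$. Let $H_k$ be the history up to and including the choice of $b_k$. Given $H_k$, the holding time $d_k$ has law $\tau_{x_k}$.

**Step 1: Reward after $n$ decisions.** By (1), given $H_k$, the state $x_{k+1}$ has law $\tilde P^\tau(\cdot|x_k,b_k)$, and the reward $G_{t_{k+1}}-G_{t_k}$ has mean $c\,\tilde R^\tau(x_k,b_k)$. Thus $(x_k,b_k)_{k\ge0}$ is a trajectory of $\pi$ in the effective MDP. Summing over $k<n$ gives

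$$\mathbb E\,G_{t_n}=c\,\tilde V_n.$$

**Step 2: Time after $n$ decisions.** We have $t_n-cn=\sum_{k<n}(d_k-c)$. The $k$-th term has mean zero given $H_k$, and $H_k$ determines all earlier terms. The cross terms in the square therefore have mean zero, so

$$\mathbb E\,(t_n-cn)^2=\sum_{k<n}\mathbb E\,(d_k-c)^2\le nD^2.$$

**Step 3: Comparison.** On every trajectory, $G_T$ and $G_{t_n}$ differ by $|T-t_n|$ rewards. Since $|T-cn|\le c$, Steps 1 and 2 give

$$\big|\mathbb E\,G_T-c\,\tilde V_n\big|\le\rho\,\mathbb E|T-t_n|\le\rho\,\big(c+\mathbb E|t_n-cn|\big)\le\rho\,\big(c+D\sqrt n\big),$$

which is (2).

Divide by $T$ and let $T\to\infty$. The right side tends to $0$ and $cn/T\to1$. Since $c\ge1$, the index $n$ passes through every positive integer. Hence $\mathbb E\,G_T/T$ and $\tilde V_n/n$ have the same lower limit and the same upper limit. In particular,

$$J_{\rm avg}(\pi,\tau)=J_{\rm avg}(\pi,\tilde P^\tau,\tilde R^\tau).$$

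As $\tau$ ranges over $\mathcal U_{c,D}$, the pair $(\tilde P^\tau,\tilde R^\tau)$ ranges over $\mathcal U$. The two worst-case objectives are therefore the same function of $\pi$, and have the same maximizers. ∎

### B.2 Proof of Corollary 1

*Proof.* For the first claim, it suffices to show that each policy has the same return under $\tau$ as in the effective MDP of $\tau$.

**Average reward.** Appx. B.1 used (1) only for the law of $x_{k+1}$ and the mean reward of an epoch. Definition (3) supplies both, so that proof applies unchanged.

**Discounted reward.** The rows of the kernel in (4) sum to one because $\mathbb E\,\gamma^d=\gamma^c$. Let $V(s)$ be the discounted SMDP return from $s$. Conditioning on the first epoch gives

$$V(s)=\sum_b\pi(b|s)\Big[\tilde R^\tau(s,b)+\gamma^c\sum_{s'}\tilde P^\tau(s'|s,b)\,V(s')\Big].$$

The value $\tilde V$ of $\pi$ in the effective MDP satisfies the same equation. Subtracting yields $\|V-\tilde V\|_\infty\le\gamma^c\|V-\tilde V\|_\infty$, so $V=\tilde V$.

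**Projection.** Composing a command policy with $\kappa$ gives a chunk policy that has the same return under every clock. For the first-action marginal of $\bar\pi^*$, this composition is $\bar\pi^*$ itself, which is optimal among all chunk policies. The marginal is therefore optimal among command policies, and the first claim applies. ∎

### B.3 Proof of Theorem 2

*Proof.* It is NP-hard to decide whether a CNF formula with one to three literals per clause is satisfiable (Karp, 1972). Take such a formula on variables $y_1,\dots,y_m$, and fix an integer $M$ with $\gamma^2M/9>\beta(1+\beta)$.

**Step 1: The instance.** The states are the $2m$ literals, a goal $g$ and a sink $z$. The actions are $0$ and $1$, with transitions

$$y_j\xrightarrow{\ 0\ }\neg y_j\xrightarrow{\ 1\ }g\qquad(j=1,\dots,m).$$

Every other state–action pair leads to $z$. The only nonzero reward is $R(g,0)=mM$, and the initial state is uniform on $\{y_1,\dots,y_m\}$. The repetition policy $\pi$ plays $1$ at negated literals and $0$ elsewhere.

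The holding time is $1$ at $g$ and $z$. At a literal $\ell$ it is $1$ with probability $\xi_\ell$ and $2$ otherwise, where

$$\xi\in[0,1]^{2m},\qquad \sum_{\ell\in C}\xi_\ell\ge1\quad\text{for every clause }C.$$

This polytope contains the all-ones vector, and the instance can be built in polynomial time.

**Step 2: The return.** A reward is collected exactly when the first three executed actions are $0,1,0$. Under repetition this requires $d_0=d_1=1$, and for $\pi$ that condition is also sufficient. Hence

$$J_\gamma(\pi,\tau)=\gamma^2M\sum_{j=1}^m\xi_{y_j}\,\xi_{\neg y_j},$$

and no repetition policy earns more against any $\tau$. So $J^*$ is also the max-min value.

**Step 3: The gap.** If the formula is satisfiable, let $\xi_\ell$ be the truth value of $\ell$ under a satisfying assignment. This shows $J^*=0$.

Suppose instead that it is unsatisfiable. For any feasible $\xi$, the set $\{\ell:\xi_\ell\ge1/3\}$ meets every clause. It must contain a complementary pair, since otherwise making its literals true would satisfy the formula. Thus $J^*\ge\gamma^2M/9>\beta(1+\beta)$.

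Now let $\hat J$ have relative error $\beta$. If $J^*=0$, then $|\hat J|\le\beta$. If $J^*>\beta(1+\beta)$, then $\hat J=0$ is excluded, so $J^*\le(1+\beta)|\hat J|$ and hence $|\hat J|>\beta$. Testing whether $|\hat J|\le\beta$ therefore decides satisfiability. ∎
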